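\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lema}[teor]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[teor]{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\set}{\mathcal{O}}
\newcommand{\dif}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Eb}{\overline{E}}
\newcommand{\un}{\underline{u}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\tg}{\mathbf{t}}
\newcommand{\uno}{\mathbf{1}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\expo}{\mathrm{e}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\Id}{\mathrm{Id}}

\title{\Large\bf A short proof of regularity and verification for a mixed singular/switching control problem with terminal cost}
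\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
\noindent Kelbert and Moreno-Franco studied a uniformly elliptic modulated diffusion in a smooth, bounded, convex domain, driven by a singular control and by switches of the generator of the modulating chain. They assume smooth data, non-negative costs, a triangle inequality for the switching costs, and a strict sub-solution of the Hamilton--Jacobi--Bellman equation. Their main theorem states that the value function is then the unique strong solution of that equation and belongs to $C^{1}(\overline{\set})\cap W^{2,\infty}_{\loc}(\set)$. We give a shorter proof. The maximum principle is applied directly to the constraints and to the largest eigenvalue of the Hessian. Uniqueness and verification both follow by trapping the function in question between a smooth penalized solution and a multiple of it.
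\end{abstract}

\section{Introduction and main results}

The purpose of this paper is to simplify the proof of the main theorem of Kelbert and Moreno-Franco \cite[Theorem 1.2]{KM}. In their problem, the coefficients of a diffusion depend on a Markov chain with states in $\I=\{1,\dots,n\}$. A controller may push the diffusion at a proportional cost. The controller may also pay a fixed cost to change the regime $\ell\in\M=\{1,\dots,m\}$, which determines the generator $Q_\ell=(q_\ell(\iota,\kappa))_{\iota,\kappa\in\I}$ of the chain. A terminal cost is due when the diffusion leaves a domain $\set\subset\R^d$.

Our proof uses no result from \cite{KM}, and none from the theory of gradient constraints or of switching systems. Its tools are linear elliptic theory, Schaefer's fixed point theorem and It\^o's formula.

\subsection{Model formulation}\label{model}

Fix a filtered probability space satisfying the usual conditions. It carries a multidimensional Brownian motion $W$ and Poisson processes $N^{\ell,\iota,\kappa}$ of rates $q_\ell(\iota,\kappa)$, $\kappa\ne\iota$, all mutually independent.

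A \emph{switching control} $\varsigma=(\tau_i,\ell_i)_{i\ge0}$ consists of stopping times $0=\tau_0\le\tau_1<\tau_2<\cdots$ and of $\mathcal F_{\tau_i}$-measurable regimes $\ell_i$. The times tend to infinity, and the strict inequalities are required only while they are finite. The current regime is $J_t=\ell_i$ on $[\tau_i,\tau_{i+1})$. The chain $I$ passes from $\iota$ to $\kappa$ at time $t$ if $I_{t-}=\iota$ and $N^{J_{t-},\iota,\kappa}$ jumps at $t$.

A \emph{singular control} $\xi=(\n,\zeta)$ consists of a progressively measurable unit vector $\n$ and an adapted, non-decreasing, right-continuous process $\zeta$ with $\zeta_{0-}=0$. The state $Y=(X,J,I)$ starts from $Y_{0-}=y_0=(x_0,\ell_0,\iota_0)$, with $x_0\in\overline\set$, and obeys
\begin{equation}\label{sde}
X_t=x_0-\int_0^t b(X_s,I_s)\,\der s+\int_0^t\sigma(X_s,I_s)\,\der W_s-\int_{[0,t]}\n_s\,\der\zeta_s
\end{equation}
up to the time $\tau=\inf\{t\ge0:X_t\notin\set\}$. Here $b$ and $\sigma$ are Lipschitz in $x$. The control is \emph{admissible} if $X_\tau\in\overline\set$ on $\{\tau<\infty\}$.

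Let $r(t)=\int_0^tc(X_s,I_s)\,\der s$. The cost accumulated by time $t\le\tau$ is
\begin{equation*}
\Gamma_t=\int_0^t\expo^{-r(s)}h(X_s,I_s)\,\der s+\int_{[0,t]}\expo^{-r(s)}g(X_{s-},I_s)\circ\der\zeta_s+\sum_{\substack{i\ge1\\ \tau_i\le t,\ \tau_i<\tau}}\expo^{-r(\tau_i)}\vartheta_{\ell_{i-1},\ell_i}.
\end{equation*}
The symbol $\circ$ means that jumps are charged along the segment travelled. That is, $F(X_{s-})\circ\der\zeta_s$ is the usual integral against the continuous part of $\zeta$, plus $\Delta\zeta_s\int_0^1F(X_{s-}-\mu\n_s\Delta\zeta_s)\,\der\mu$ at each jump. The total cost and the value function are
\begin{equation}\label{value}
V_{\xi,\varsigma}(y_0)=\E\big[\Gamma_\tau+\expo^{-r(\tau)}f(X_\tau,I_\tau)\uno_{\{\tau<\infty\}}\big],\qquad V(y_0)=\inf_{(\xi,\varsigma)\ \text{admissible}}V_{\xi,\varsigma}(y_0).
\end{equation}

\begin{rem}
This is the model of \cite{KM}, with three conventions spelled out. First, a switch changes the generator of $I$ but not its present state, which is how the dynamic programming equation and the verification argument of \cite{KM} treat it. Second, jumps end in $\overline\set$, where the costs are defined. Third, the Lipschitz condition on $\sigma$ makes precise the requirement in \cite{KM} that \eqref{sde} be well posed. We use it for nothing else.
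\end{rem}

\subsection{Assumptions and main results}

Put $E=\set\times\M\times\I$, and define $\Eb$ and $\partial E$ likewise from $\overline\set$ and $\partial\set$. We view a matrix function $(w_{\ell,\iota})$ as a single function $w(x,\ell,\iota)=w_{\ell,\iota}(x)$ on $\Eb$. Derivatives and function spaces refer to $x$. The data $a=\frac12\sigma\sigma^{\mathrm T},b,c,f,g,h$ are then functions on $\Eb$ that \emph{do not depend on $\ell$}. At a point $(x,\ell,\iota)$, let
\begin{align*}
\dif w&=\tr[aD^2w]-\langle b,Dw\rangle+\sum_{\kappa\ne\iota}q_\ell(\iota,\kappa)[w_{\ell,\kappa}-w_{\ell,\iota}],&
\mathcal Mw&=\min_{k\ne\ell}\{w_{k,\iota}+\vartheta_{\ell,k}\}.
\end{align*}
The Hamilton--Jacobi--Bellman (HJB) equation is
\begin{equation}\label{hjb}
\mathcal H[u]:=\max\big\{[c-\dif]u-h,\ |Du|-g,\ u-\mathcal Mu\big\}=0\ \text{ in }E,\qquad u=f\ \text{ on }\partial E.
\end{equation}
A \emph{strong solution} is a function in $C^0(\Eb)\cap W^{2,\infty}_{\loc}(E)$ that takes the boundary values and satisfies the equation almost everywhere. A \emph{sub-solution} is a function $v$ in the same space with $\mathcal H[v]\le0$ a.e.\ and $v\le f$ on $\partial E$.

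\subsubsection*{Assumptions}
Fix $\alpha\in(0,1)$.
{\it
\begin{enumerate}[label=(A\arabic*),ref=A\arabic*]
\item\label{a1} The set $\set$ is open, bounded and convex, with boundary of class $C^{2,\alpha}$.
\item\label{a2} The switching costs are non-negative, and $\vartheta_{\ell,j}\le\vartheta_{\ell,k}+\vartheta_{k,j}$ for $j\ne\ell,k$.
\item\label{a3} The functions $f,g,h\in C^{2,\alpha}(\Eb)$ are non-negative.
\item\label{a4} We have $a,b,c\in C^{2,\alpha}(\Eb)$, $c>0$ in $E$, and $a\ge\theta\,\Id$ for some $\theta>0$.
\item\label{a5} There are $\bar r>0$ and $\un\in C^1(\Eb)\cap C^2(E)$ with $\mathcal H[\un]\le-\bar r$ in $E$ and $\un=f$ on $\partial E$.
\end{enumerate}}
These assumptions are in force throughout, and they follow from the hypotheses (H2)--(H6) of \cite[Theorem 1.2]{KM}. We write $\Lambda$ for a common bound of the norms in \eqref{a3} and \eqref{a4}. A switch from a regime to itself can be deleted without raising the cost, so we set $\vartheta_{\ell,\ell}=0$. The inequality in \eqref{a2} then holds for all triples. From \eqref{a5}, letting $x$ tend to $\partial\set$ for the second inequality, we get
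\begin{equation}\label{pos}
g\ge\bar r\ \text{ on }\Eb,\qquad \vartheta_{\ell,k}\ge\bar r\ \text{ for }k\ne\ell.
\end{equation}

\begin{prop}\label{pHJB}
Under \eqref{a1}--\eqref{a5}, the HJB equation \eqref{hjb} has exactly one strong solution $u$. It is non-negative and belongs to $W^{2,p}(E)$ for every $p<\infty$, hence to $C^1(\Eb)$.
\end{prop}

\begin{teor}\label{main}
Under \eqref{a1}--\eqref{a5}, the value function \eqref{value} equals $u$ on $\Eb$. In particular, $V(\cdot,\ell,\iota)\in C^1(\overline\set)\cap W^{2,\infty}_{\loc}(\set)$ for all $(\ell,\iota)\in\M\times\I$.
\end{teor}

\begin{rem}
Existence for \eqref{hjb} is stated in \cite[Proposition 1.1]{KM} without \eqref{a5}. Some compatibility condition is needed, however: there is no solution if $\set=(0,1)$, $g\equiv1$ and $f(x)=2x$. We prove existence under \eqref{a5}, which the main theorem of \cite{KM} also assumes.
\end{rem}

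Call $\psi\in C^\infty(\R)$ a \emph{penalty} if it is convex and vanishes on $(-\infty,0]$. Then $\psi,\psi',\psi''\ge0$ and $\psi(t)\le t\psi'(t)$. Given $w$, define functions on $\Eb$ by
\[
z=|Dw|^2-g^2,\qquad s_k=w_{\ell,\iota}-w_{k,\iota}-\vartheta_{\ell,k}\quad(k\in\M),\qquad P[w]=\psi(z)+\sum_{k\in\M}\psi(s_k).
\]
We work with the non-linear partial differential system (NPDS)
\begin{equation}\label{npds}
[c-\dif]w+P[w]=h\ \text{ in }E,\qquad w=f\ \text{ on }\partial E.
\end{equation}

\begin{prop}\label{pNPDS}
Under \eqref{a1}--\eqref{a5}, the NPDS \eqref{npds} has a solution $w\in C^{2,\alpha}(\Eb)$ for every penalty $\psi$. Every such solution satisfies
\[
0\le w\le C,\qquad P[w]\le C,\qquad \|w\|_{W^{2,p}(E)}\le C_p\quad(1<p<\infty),
\]
with constants that do not depend on $\psi$.
\end{prop}

The only earlier proof of Theorem \ref{main} that we know is the one in \cite{KM}, which builds on \cite{KM22}. Ours is simpler in three respects.
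\begin{enumerate}[label=(\roman*)]
\item We bound $P[w]$ first, by looking at the maximum points of $z$ and $s_k$ themselves. This one estimate gives the gradient bound, the solvability of \eqref{npds} and compactness in $C^1(\Eb)$. In \cite{KM} the first two require separate arguments. The third is inferred there from the gradient bound, which alone gives only a Lipschitz limit.
\item For the Hessian we maximize $\varpi\lambda_{\max}(D^2w)+z$, where $\varpi$ is a cut-off function. The third derivatives produced by the variable matrix $a$ cancel exactly. The test function of \cite{Hynd,KM}, which goes back to Wiegner \cite{Wiegner}, is quadratic in the Hessian and has two multipliers to be tuned, one of them proportional to the quantity being estimated.
\item There is one limit instead of two, and no intermediate HJB equation or auxiliary control problem. If $u^\varepsilon$ is the penalized solution, then $V$ and every strong solution lie between $u^\varepsilon/(1+K\varepsilon)$ and $u^\varepsilon$, for a constant $K$.
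\end{enumerate}
We use the fact that the regime enters only through $Q_\ell$ and the switching costs. So we make no claim about the model of \cite{KM22}, in which all the coefficients depend on the regime.

Many ingredients are borrowed. Penalizing a gradient constraint, and bounding the penalty by Bernstein's method to reach $W^{2,p}_{\loc}$, is due to Evans \cite{Evans}. For a single equation, Ishii and Koike \cite{IK} obtained second derivative bounds up to the boundary, and a hypothesis like \eqref{a5} appears in Hynd and Mawi \cite{HM}. Switching penalties come from \cite{EF,LB}, and Yamada \cite{Yamada} combined the two kinds. Estimating an obstacle penalty at its maximum is classical. So is shrinking a sub-solution to make the constraints strict (see \cite[Section 2]{Hynd}, and \cite{RZ} for error bounds in penalized switching systems). The splitting of a direction into tangential and oblique parts is familiar from oblique boundary problems; cf.\ \cite{LTU}. Maximizing the largest eigenvalue is Pogorelov's device, and letting the direction vary with $x$ is in the spirit of Krylov's quasiderivatives (see \cite{Zhou}). The feedback control in Section \ref{sV} is that of \cite[Section 4]{KM}, built here directly from the smooth solution of \eqref{npds}.

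Section \ref{sNPDS} proves Proposition \ref{pNPDS}, Section \ref{sHJB} proves Proposition \ref{pHJB}, and Section \ref{sV} proves Theorem \ref{main}. The Hessian estimate is proved in the appendix. The letter $C$ denotes constants that depend on the data but never on $\psi$, and $O(A)$ denotes a quantity bounded in absolute value by $CA$.

\section{Estimates and existence of a solution to the NPDS \texorpdfstring{\eqref{npds}}{}}\label{sNPDS}

We use three facts about scalar linear equations, valid under \eqref{a1} and \eqref{a4} for each fixed $\iota$.
\begin{enumerate}[label=(L\arabic*),ref=L\arabic*]
\item\label{l1} The operator $c-\tr[aD^2\,\cdot\,]+\langle b,D\,\cdot\,\rangle$ is an isomorphism from $\{v\in C^{2,\alpha}(\overline\set):v|_{\partial\set}=0\}$ onto $C^{0,\alpha}(\overline\set)$. If $v\in C^2(\set)$ and $\tr[aD^2v]\in C^{j,\alpha}_{\loc}$ with $j\le2$, then $v\in C^{j+2,\alpha}_{\loc}$ \cite[Theorems 6.14 and 6.17]{GT}.
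\item\label{l2} If $v\in C^2(\overline\set)$ vanishes on $\partial\set$ and $1<p<\infty$, then $\|v\|_{W^{2,p}}\le C_p\|\tr[aD^2v]\|_{L^p}$ \cite[Lemma 9.17]{GT}.
\item\label{l3} If $v\in W^{2,\infty}_{\loc}(\set)$ has a local maximum at $x_*$, then $\operatorname{ess\,lim\,inf}_{x\to x_*}\tr[aD^2v]\le0$ \cite{Bony}.
\end{enumerate}
Since $c>0$ in $E$ and $q_\ell(\iota,\kappa)\ge0$ for $\kappa\ne\iota$, \eqref{l3} gives a maximum principle for the system.
\begin{enumerate}
\item[(MP)] Let $\phi\in W^{2,\infty}_{\loc}(E)$ attain a positive maximum over $E$ at $y_*$. If $F$ is continuous and $[c-\dif]\phi\le F$ a.e.\ near $y_*$, then $F(y_*)\ge c(y_*)\phi(y_*)>0$.
\end{enumerate}
We also need one barrier. Translate $\set$ so that $x_1\ge0$ on it, and let $\Phi=A_2-\expo^{A_1x_1}$. Choosing first $A_1$ and then $A_2$ large, we have
\begin{equation}\label{Phi}
\Phi\ge f\ge0\qquad\text{and}\qquad [c-\dif]\Phi\ge\theta A_1^2-\Lambda A_1\ge 1+h\qquad\text{on }\Eb.
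\end{equation}

In the next three lemmas, $\psi$ is any penalty and $w\in C^{2,\alpha}(\Eb)$ is any solution of \eqref{npds}. Two applications of \eqref{l1} show that $w\in C^4(E)$.

\begin{lema}\label{comp}
Every sub-solution $v$ of \eqref{hjb} satisfies $v\le w$. Moreover, $\max\{0,\un\}\le w\le\Phi$.
\end{lema}
\begin{proof}
A positive maximum of $v-w$ would be attained at some $y_*=(x,\ell,\iota)\in E$. At that point $|Dw|=|Dv|\le g$ and $w_{\ell,\iota}-w_{k,\iota}\le v_{\ell,\iota}-v_{k,\iota}\le\vartheta_{\ell,k}$, so $P[w](y_*)=0$. As $[c-\dif](v-w)\le P[w]$ a.e., this contradicts (MP). Both $0$ and $\un$ are sub-solutions. Finally, $[c-\dif](w-\Phi)\le-1$ in $E$ and $w\le\Phi$ on $\partial E$, so (MP) gives $w\le\Phi$.
\end{proof}

Put $G=1+\max_{\Eb}|Dw|$. Since $|w|\le C$, the equation gives
\begin{equation}\label{trace}
0\le P[w]=\tr[aD^2w]+O(G)\quad\text{on }\Eb.
\end{equation}
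Differentiating \eqref{npds} leads to the linear operator
\[
\T\phi=\dif\phi-2\psi'(z)\langle Dw,D\phi\rangle+\sum_{k\in\M}\psi'(s_k)[\phi_{k,\iota}-\phi_{\ell,\iota}].
\]
All its difference terms have non-negative coefficients. Hence, for an open set $U\subset\set$ and $\phi$ of class $C^2$,
\begin{equation}\label{Tmax}
\T\phi\le0\ \text{ at any point where $\phi$ attains its maximum over }U\times\M\times\I.
\end{equation}
For the same reason, $\T(\phi^2)\ge2\phi\,\T\phi+2\theta|D\phi|^2$.

\begin{lema}\label{lz}
We have $\T z\ge\theta|D^2w|^2-CG^2$ in $E$.
\end{lema}
\begin{proof}
Differentiate $\dif w=P[w]+cw-h$ with respect to $x_i$. This gives
\[
\T\partial_iw=-\psi'(z)\,\partial_i(g^2)+O(G+|D^2w|).
\]
Multiplying by $2\partial_iw$ and summing over $i$, we obtain
\[
\T|Dw|^2\ge2\theta|D^2w|^2-2\psi'(z)\langle Dw,D(g^2)\rangle-CG(G+|D^2w|).
\]
Since $g$ does not depend on $\ell$, we also have $\T(g^2)=-2\psi'(z)\langle Dw,D(g^2)\rangle+O(1)$. The terms containing $\psi'$ cancel on subtraction, and Young's inequality finishes the proof.
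\end{proof}

\begin{lema}\label{key}
We have $P[w]\le C$, $\|w\|_{C^{1,\alpha}(\Eb)}\le C$, and $\|w\|_{W^{2,p}(E)}\le C_p$ for $1<p<\infty$.
\end{lema}
\begin{proof}
We first show that $P[w]\le CG$. As $\psi$ is non-decreasing and vanishes on $(-\infty,0]$, it suffices to examine positive maxima of the $s_k$ and of $z$.

\emph{Step 1: the switching terms.} Suppose that the maximum of $s_k$ over $\Eb$ and over $k\in\M$ is positive, and is attained at $(x,\ell,\iota)$ and $k$. On $\partial E$ we have $s_k\le0$, so $x\in\set$. Hence $Dw_{\ell,\iota}=Dw_{k,\iota}$ and $D^2w_{\ell,\iota}\le D^2w_{k,\iota}$ at $x$. Subtract \eqref{trace} at $(x,k,\iota)$ from \eqref{trace} at $(x,\ell,\iota)$. The two points have the same $a$ and the same $z$, so
\[
\sum_{j\in\M}\big[\psi(s_j(x,\ell,\iota))-\psi(s_j(x,k,\iota))\big]\le CG.
\]
By \eqref{a2}, $s_j(x,\ell,\iota)\ge s_k(x,\ell,\iota)+s_j(x,k,\iota)\ge s_j(x,k,\iota)$, so every summand is non-negative. The one with $j=k$ gives $\psi(s_k(x,\ell,\iota))\le CG$.

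\emph{Step 2: the gradient term.} Let $z$ attain a positive maximum over $\Eb$ at $y_*$. By \eqref{trace}, it is enough to prove that
\begin{equation}\label{goal}
D^2w(y_*)\le CG\,\Id.
\end{equation}
If $y_*\in E$, this follows at once from \eqref{Tmax} and Lemma \ref{lz}.

Suppose that $y_*\in\partial E$. We evaluate everything at $y_*$, and let $\nu$ be the inner unit normal. The function $w-\un$ is non-negative and vanishes on $\partial E$. So $w$ and $\un$ have the same tangential derivatives, and $\partial_\nu w\ge\partial_\nu\un$. With $\delta=\bar r/\Lambda\in(0,1]$, assumption \eqref{a5} and $z>0$ give $|D\un|\le(1-\delta)g\le(1-\delta)|Dw|$. Therefore
\[
(\partial_\nu w)^2-(\partial_\nu\un)^2=|Dw|^2-|D\un|^2\ge\delta|Dw|^2>0.
\]
Together with $\partial_\nu w\ge\partial_\nu\un$, this forces $\partial_\nu w>0$. Thus the unit vector $e=Dw/|Dw|$ points uniformly inwards: $\langle e,\nu\rangle\ge\sqrt\delta$.

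At a boundary maximum, $Dz=2|Dw|\,D^2w\,e-2gDg$ is a non-positive multiple of $\nu$. Since $g<|Dw|$, it follows that, for every tangent vector $\tg$,
\[
\langle D^2w\,e,e\rangle\le C,\qquad |\langle D^2w\,e,\tg\rangle|\le C|\tg|.
\]
Differentiating $w=f$ twice along curves in $\partial\set$ gives $|\langle D^2w\,\tg,\tg\rangle|\le CG|\tg|^2$. Every unit vector can be written as $\tg+\mu e$ with $|\mu|\le\delta^{-1/2}$ and $|\tg|\le1+\delta^{-1/2}$. The three bounds now yield \eqref{goal}.

\emph{Step 3: conclusion.} We have shown that $P[w]\le CG$, so $|\tr[aD^2w]|\le CG$ by \eqref{trace}. Applying \eqref{l2} to the entries of $w-f$ gives $\|w\|_{W^{2,p}}\le C_pG$. For $p$ large, Sobolev's embedding gives $\|w\|_{C^{1,\alpha}}\le CG$. By the interpolation inequality \cite[Lemma 6.35]{GT}, for every $\eta>0$,
\[
G\le1+\eta\|w\|_{C^{1,\alpha}}+C_\eta\|w\|_{C^0}\le C\eta G+C'_\eta.
\]
Taking $\eta$ small, we find $G\le C$.
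\end{proof}

\begin{proof}[Proof of Proposition \ref{pNPDS}]
Only existence remains. Consider $c-\dif$ as a map from $\{v\in C^{2,\alpha}(\Eb):v|_{\partial E}=0\}$ to $C^{0,\alpha}(\Eb)$. By \eqref{l1} it is a compact perturbation of an isomorphism, and by (MP) it is injective. By the Fredholm alternative it is an isomorphism. In particular, there is $\overline u\in C^{2,\alpha}(\Eb)$ with $[c-\dif]\overline u=h$ in $E$ and $\overline u=f$ on $\partial E$.

The map $\mathcal K\phi=-[c-\dif]^{-1}P[\overline u+\phi]$ is continuous and compact on $C^{1,\alpha}(\Eb)$. Schaefer's theorem \cite[Theorem 11.3]{GT} says that such a map has a fixed point if the solutions of $\phi=t\mathcal K\phi$, $t\in[0,1]$, form a bounded set. For any such $\phi$, the function $\overline u+\phi$ solves \eqref{npds} with the penalty $t\psi$. Lemma \ref{key} supplies the bound, because its constants do not depend on the penalty. If $\phi$ is a fixed point, then $w=\overline u+\phi$ solves \eqref{npds}.
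\end{proof}

\section{Existence and uniqueness of the solution to the HJB equation \texorpdfstring{\eqref{hjb}}{}}\label{sHJB}

We need one more estimate, which is proved in Appendix \ref{app}.

\begin{lema}\label{hess}
Let $\varpi\in C_c^\infty(\set)$ with $0\le\varpi\le1$. There is a constant $C_\varpi$, independent of $\psi$, such that every solution $w\in C^{2,\alpha}(\Eb)$ of \eqref{npds} satisfies $\varpi|D^2w|\le C_\varpi$.
\end{lema}

Fix a penalty $\varphi\not\equiv0$. For $\varepsilon\in(0,1)$, let $u^\varepsilon$ solve \eqref{npds} with $\psi(t)=\varphi(t/\varepsilon)$.

\begin{lema}\label{scale}
There is $K>0$, independent of $\varepsilon$, such that $v^\varepsilon=u^\varepsilon/(1+K\varepsilon)$ satisfies $v^\varepsilon\le f$ on $\partial E$ and, on $\Eb$,
\begin{equation}\label{strict}
[c-\dif]v^\varepsilon\le h,\qquad |Dv^\varepsilon|<g,\qquad v^\varepsilon_{\ell,\iota}-v^\varepsilon_{k,\iota}<\vartheta_{\ell,k}\quad(k\ne\ell).
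\end{equation}
\end{lema}
\begin{proof}
We have $P[u^\varepsilon]\le C$, and $\varphi(t)\to\infty$ as $t\to\infty$. Hence $|Du^\varepsilon|^2\le g^2+C\varepsilon$ and $u^\varepsilon_{\ell,\iota}-u^\varepsilon_{k,\iota}\le\vartheta_{\ell,k}+C\varepsilon$. By \eqref{pos}, the two strict inequalities hold for $K$ large. The other two hold because $f$, $h$ and $P[u^\varepsilon]$ are non-negative.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pHJB}. Existence]
Fix $p>d$. By Proposition \ref{pNPDS}, along a sequence $\varepsilon\to0$ the functions $u^\varepsilon$ converge weakly in $W^{2,p}(E)$ and strongly in $C^1(\Eb)$. The limit $u$ is non-negative and equals $f$ on $\partial E$. It inherits the Sobolev bounds for every finite exponent, and it lies in $W^{2,\infty}_{\loc}(E)$ by Lemma \ref{hess}. Passing to the limit in \eqref{strict} gives $\mathcal H[u]\le0$ a.e.

On each compact subset of the open set $\{|Du|<g,\ u<\mathcal Mu\}\subset E$, the $C^1$ convergence gives $P[u^\varepsilon]=0$ for small $\varepsilon$ in the sequence. Hence $[c-\dif]u=h$ a.e.\ on this set. Off this set, one of the other two terms of $\mathcal H[u]$ vanishes. Thus $\mathcal H[u]=0$ a.e.
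\end{proof}

\begin{proof}[Proof of Proposition \ref{pHJB}. Uniqueness]
Since $u^\varepsilon-v^\varepsilon\le C\varepsilon$, it suffices to show that every strong solution $u$ satisfies
\begin{equation}\label{trap}
v^\varepsilon\le u\le u^\varepsilon\quad\text{on }\Eb.
\end{equation}
The upper bound is Lemma \ref{comp}. A positive maximum of $v^\varepsilon-u$ would be attained at some $y_*=(x,\ell,\iota)\in E$. At that point, \eqref{strict} gives
\[
|Du|=|Dv^\varepsilon|<g,\qquad u_{\ell,\iota}-u_{k,\iota}\le v^\varepsilon_{\ell,\iota}-v^\varepsilon_{k,\iota}<\vartheta_{\ell,k}\quad(k\ne\ell).
\]
By continuity, both constraints are inactive near $y_*$, so $[c-\dif]u=h$ a.e.\ there. Hence $[c-\dif](v^\varepsilon-u)\le0$ a.e.\ near $y_*$, which contradicts (MP).
\end{proof}

\section{Verification and proof of Theorem \ref{main}}\label{sV}

We show that $V$ also satisfies \eqref{trap}. For $w\in C^{2,\alpha}(\Eb)$, an admissible control and a finite time $t\le\tau$, set
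\begin{align*}
R^w_t&=\int_0^t\expo^{-r(s)}[c-\dif]w(Y_s)\,\der s+\int_{[0,t]}\expo^{-r(s)}\langle Dw(X_{s-},J_{s-},I_s),\n_s\rangle\circ\der\zeta_s\\
&\quad+\sum_{\substack{i\ge1\\ \tau_i\le t,\ \tau_i<\tau}}\expo^{-r(\tau_i)}\big[w(X_{\tau_i},\ell_{i-1},I_{\tau_i})-w(X_{\tau_i},\ell_i,I_{\tau_i})\big].
\end{align*}
Its three terms correspond to those of $\Gamma_t$.

\begin{lema}\label{ito}
If the boundary values of $w$ do not depend on $\ell$, then for every bounded stopping time $S\le\tau$,
\[
w(y_0)=\E\big[R^w_S+\expo^{-r(S)}w(Y_S)\big].
\]
\end{lema}
\begin{proof}
Extend the entries of $w$ to $C^2$ functions on $\R^d$. The pair $(J,I)$ jumps finitely often in $[0,S]$. Between its jumps, apply It\^o's formula for semimartingales \cite[Theorem II.33]{Protter} to $\expo^{-r(t)}w(Y_t)$. Split each jump of $w(Y)$, including one at time $0$, by changing first $I$, then $X$, then $J$.

The change of $X$ contributes $-\Delta\zeta_s\int_0^1\langle Dw(X_{s-}-\mu\n_s\Delta\zeta_s,J_{s-},I_s),\n_s\rangle\,\der\mu$, and the segment lies in $\overline\set$ by convexity. The changes of $J$ give the last sum in $R^w$, with the opposite sign. A switch at time $\tau$ contributes nothing, because $X_\tau\in\partial\set$. Compensating the changes of $I$ produces the difference terms of $\dif$. Altogether, $\expo^{-r(S)}w(Y_S)=w(y_0)-R^w_S+M_S$, where
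\begin{align*}
M_t&=\int_0^{t\wedge\tau}\expo^{-r(s)}\langle Dw(Y_s),\sigma(X_s,I_s)\,\der W_s\rangle\\
&\quad+\sum_{\ell,\ \iota\ne\kappa}\int_0^{t\wedge\tau}\expo^{-r(s)}\uno_{\{J_{s-}=\ell,\,I_{s-}=\iota\}}[w_{\ell,\kappa}-w_{\ell,\iota}](X_{s-})\big(\der N^{\ell,\iota,\kappa}_s-q_\ell(\iota,\kappa)\,\der s\big).
\end{align*}
The integrands are bounded, so $M$ is a martingale and $\E M_S=0$.
\end{proof}

\subsection{Verification lemma}

\begin{lema}[First part]\label{low}
We have $v^\varepsilon\le V$ on $\Eb$.
\end{lema}
\begin{proof}
Take an admissible control of finite cost, and put $\pi(T)=\E[\expo^{-r(T)}\uno_{\{T<\tau\}}]$. By \eqref{strict}, $R^{v^\varepsilon}_t\le\Gamma_t$. Since $v^\varepsilon\le f$ on $\partial E$, Lemma \ref{ito} with $S=T\wedge\tau$ gives
\begin{equation}\label{lowT}
v^\varepsilon(y_0)\le V_{\xi,\varsigma}(y_0)+C\pi(T).
\end{equation}
The barrier $\Phi$ does not depend on $\ell$, and $|D\Phi|\le Cg$ by \eqref{pos}. So \eqref{Phi} gives $R^\Phi_t\ge\int_0^t\expo^{-r(s)}\der s-C\Gamma_t$. Lemma \ref{ito} applied to $\Phi$ yields $\int_0^T\pi(s)\,\der s\le\Phi(x_0)+CV_{\xi,\varsigma}(y_0)$ for all $T$. Hence $\liminf_{T\to\infty}\pi(T)=0$, and \eqref{lowT} proves the claim.
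\end{proof}

\begin{lema}[Second part]\label{up}
For each $y_0\in\Eb$ there is an admissible control with $V_{\xi,\varsigma}(y_0)\le u^\varepsilon(y_0)$.
\end{lema}
\begin{proof}
Write $w=u^\varepsilon$. Let $\beta=2\psi'(z)Dw$, which is Lipschitz in $x$, and let $\mathcal S$ be the closed set $\{w\ge\mathcal Mw\}$. Since $2|Dw|(|Dw|-g)\ge z$, we have $\langle Dw,\beta\rangle-g|\beta|\ge z\psi'(z)\ge\psi(z)$. Outside $\mathcal S$ we have $P[w]=\psi(z)$, and therefore
\begin{equation}\label{feed}
[c-\dif]w+\langle Dw,\beta\rangle\ge h+g|\beta|\quad\text{on }E\setminus\mathcal S.
\end{equation}

For $(x,\ell,\iota)\in\mathcal S$, consider the regimes $k$ such that
\begin{equation}\label{jump}
w_{k,\iota}(x)+\vartheta_{\ell,k}\le w_{\ell,\iota}(x).
\end{equation}
Let $k_*$ be the one with the least $w_{k,\iota}(x)$, taking the first in case of a tie. By \eqref{pos}, $k_*\ne\ell$. Moreover, $(x,k_*,\iota)\notin\mathcal S$. Otherwise some $j\ne k_*$ would have $w_{j,\iota}(x)+\vartheta_{k_*,j}\le w_{k_*,\iota}(x)$. This $j$ would satisfy \eqref{jump} by \eqref{a2}, and $w_{j,\iota}(x)<w_{k_*,\iota}(x)$ by \eqref{pos}, contrary to the choice of $k_*$.

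Now define the control. Before $\tau$, take $\der\zeta_t=|\beta(Y_t)|\,\der t$ and $\n_t=\beta(Y_t)/|\beta(Y_t)|$, with $\n_t$ a fixed unit vector where $\beta=0$. Keep $\zeta$ constant after $\tau$. Between jumps of $(J,I)$, equation \eqref{sde} has Lipschitz coefficients and so has a unique strong solution. Let $\tau_{i+1}$ be the first $t\in[\tau_i,\tau)$ with $(X_t,\ell_i,I_t)\in\mathcal S$, or $\infty$ if there is none. Let $\ell_{i+1}$ be the corresponding $k_*$. Each switch lands outside the closed set $\mathcal S$, so by right-continuity $\tau_{i+1}>\tau_i$ whenever $i\ge1$ and $\tau_i<\infty$.

Let $S=T\wedge\tau\wedge\tau_N$, so that at most $N$ switches are involved. We have $Y_s\notin\mathcal S$ for $s<S$, so \eqref{feed} and \eqref{jump} give $R^w_S\ge\Gamma_S$. By Lemma \ref{ito},
\begin{equation}\label{upT}
w(y_0)\ge\E\big[\Gamma_S+\expo^{-r(S)}w(Y_S)\big].
\end{equation}
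Both terms on the right are non-negative, and $\Gamma_S\ge N\bar r\expo^{-\Lambda T}$ on $\{\tau_N\le T\}$. Hence $\Pro[\tau_N\le T]\to0$ as $N\to\infty$, for every $T$. Thus $\tau_N\uparrow\infty$ a.s. Since $X$ is continuous, the control is admissible. Let $N,T\to\infty$ in \eqref{upT}. Fatou's lemma and $w=f$ on $\partial E$ give $w(y_0)\ge V_{\xi,\varsigma}(y_0)$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
By Lemmas \ref{low} and \ref{up} and by \eqref{trap}, both $V$ and $u$ lie between $u^\varepsilon/(1+K\varepsilon)$ and $u^\varepsilon$. Hence $|V-u|\le C\varepsilon$ for every $\varepsilon\in(0,1)$, and $V=u$. The regularity is that of Proposition \ref{pHJB}.
\end{proof}

\appendix

\section{Proof of Lemma \ref{hess}}\label{app}

In this appendix, constants may depend on $\varpi$, and $\psi'$ stands for $\psi'(z)$. By Lemma \ref{key}, $G\le C$ and $|z|\le C$.

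It suffices to prove the one-sided bound $\varpi D^2w\le C_1\Id$. Indeed, the matrix $A=C_1\Id-\varpi D^2w$ is then non-negative, and \eqref{trace} gives $\theta\tr A\le\tr[aA]\le C$.

Let $\varpi\lambda_{\max}(D^2w)+z$ attain its maximum over $\Eb$ at $y_*=(x_*,\ell_*,\iota_*)$. Let $\lambda$ be the largest eigenvalue of $D^2w(y_*)$, let $e$ be a corresponding unit eigenvector, and put $H=|D^2w(y_*)|$. As $z$ is bounded, we need only bound $\varpi(x_*)\lambda$ from above. We may assume that $\varpi(x_*)\lambda\ge1$. Then $x_*\in\set$ and $H\ge\lambda\ge1$.

\emph{Step 1: differentiating twice.} Differentiate $\dif w=P[w]+cw-h$ twice in the direction $e$, and drop the terms containing $\psi''$, which are non-negative. We obtain
\[
\T\partial_{ee}w+2\tr[(\partial_ea)D^2\partial_ew]\ge\psi'\big[2|D\partial_ew|^2-\partial_{ee}(g^2)\big]-C(1+|D^2w|).
\]
At $y_*$ we have $D\partial_ew=\lambda e$, so
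\begin{equation}\label{twice}
\T\partial_{ee}w+2\tr[(\partial_ea)D^2\partial_ew]\ge\psi'[2\lambda^2-C]-CH\quad\text{at }y_*.
\end{equation}

\emph{Step 2: absorbing the third derivatives.} Define a constant matrix, a vector field and a function on $E$ by
\[
B=\tfrac12\big[(\partial_ea)\,a^{-1}\big](y_*),\qquad \gamma(x)=e+B(x-x_*),\qquad \phi=\langle D^2w\,\gamma,\gamma\rangle.
\]
Then $|B|\le C$. At $x_*$ we have $\phi=\partial_{ee}w$ for all $(\ell,\iota)$, so the difference terms of $\T\phi$ and $\T\partial_{ee}w$ agree at $y_*$. At the same point,
\begin{align*}
D\phi&=D\partial_{ee}w+2\lambda B^{\mathrm T}e,\\
\tr[aD^2\phi]&=\tr[aD^2\partial_{ee}w]+4\tr[Ba\,D^2\partial_ew]+2\tr[aB^{\mathrm T}D^2w\,B].
\end{align*}
Since $4Ba=2\partial_ea$ at $y_*$, the middle term is exactly the extra term on the left of \eqref{twice}. Hence
\begin{equation}\label{Tphi}
\T\phi\ge\psi'[2\lambda^2-C\lambda]-CH\quad\text{at }y_*.
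\end{equation}

\emph{Step 3: the maximum principle.} Let $\chi=\varpi/|\gamma|^2$ on a neighbourhood $U\subset\set$ of $x_*$ where $\gamma\ne0$. On $U\times\M\times\I$ we have $\chi\phi\le\varpi\lambda_{\max}(D^2w)$, with equality at $y_*$. So $\chi\phi+z$ attains its maximum over that set at $y_*$. We evaluate everything there.

We have $\chi=\varpi$, $\phi=\lambda$ and $|D\chi|+|D^2\chi|\le C$. Since $\chi$ depends only on $x$, it follows that $|\T\chi|\le C(1+\psi')$. The first-order condition $\varpi D\phi=-\lambda D\chi-Dz$ gives $|D\phi|\le CH/\varpi$. By \eqref{Tmax}, \eqref{Tphi} and Lemma \ref{lz},
\begin{align*}
0\ge\T(\chi\phi+z)&=\varpi\,\T\phi+\lambda\,\T\chi+2\langle aD\chi,D\phi\rangle+\T z\\
&\ge\psi'\lambda\,[2\varpi\lambda-C]+\frac H\varpi\,[\theta\varpi H-C].
\end{align*}
The two brackets cannot both be positive. Since $\lambda\le H$, in either case $\varpi(x_*)\lambda\le C$. \qed

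\end{document}
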